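\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}

\title{A converse theorem for passivity-based sliding mode control\\ with three or more inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity-based sliding mode control feeds back the gradient of an artificial potential of the sliding variable, and it is stable whatever coordinates are used for that variable. We prove that, with three or more inputs, only passive systems have this property. Consider a smooth input-affine plant with a uniform relative degree and a stabilizable linearization, and fix one potential, such as the $1$-norm. If its gradient feedback drives every state to the origin after every change of coordinates of the sliding variable, then the plant is passive from the input to the derivative of that variable. For feedback linearizable, strongly minimum phase plants of relative degree one, this leads to a necessary and sufficient condition for stabilization by all potentials with damping injection. Both results are false for one or two inputs. For plants in the latter class with four or more inputs and a positive definite gain, stabilization by the star-shaped potentials alone forces a Lur'e--Postnikov function to exist, on compact subsets of the sector and after arbitrarily small damping.
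\end{abstract}

\section{Introduction}
Energy shaping stabilizes a system by feeding back the gradient of an artificial potential $U$ of an output $\sigma$. If the plant is passive from the input $u$ to $\dot\sigma$, with storage function $S$, then $S+U$ is a Lyapunov function candidate for every $U$. This argument goes back to Takegaki and Arimoto \cite{TA} for robots, and a recent version for nonlinear negative imaginary systems is given in \cite{SM}. Sakata, Fujimoto and Maruta \cite{SFM}, building on kinetic-potential energy shaping \cite{FDM}, take $\sigma$ to be a sliding variable. A nonsmooth $U$ then gives sliding mode control. The designer may smooth $U$ to reduce chattering, or choose other coordinates for $\sigma$, without losing stability. It is natural to ask whether this freedom needs passivity, or whether a design of a different kind could offer it too.

Converse theorems for passivity usually let the opposing system have dynamics. Colgate and Hogan \cite{CH} treat linear systems coupled to arbitrary passive environments. Stramigioli \cite{St} constructs a passive dynamical system that extracts unlimited energy from a nonpassive plant. Khong and van der Schaft \cite{KS} treat a class of linear time-varying plants against nonlinear passive operators, and Khong, Zhao and Lanzon \cite{KZL} treat linear negative imaginary uncertainty. These results do not answer our question, because a potential has no memory: it must return the same force and the same energy whenever $\sigma$ revisits a point. For memoryless feedback, the closest result is due to Kharitenko and Scherer \cite{KhS}. They prove that the O'Shea--Zames--Falb test for a discrete-time linear plant becomes exact if arbitrarily many copies of the plant may be coupled. Without the copies, the test is not exact \cite{Kh}.

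In this paper, we answer the question for nonlinear plants with a fixed number $m$ of inputs. Firstly, suppose that $m\ge3$ and that the plant has a uniform relative degree and a stabilizable linearization. We show that passivity is necessary as soon as one potential works in all coordinates (Theorem~\ref{thm:main}). The competing controllers are memoryless, have a single critical point, and agree with the nominal one near the sliding surface and for large $\sigma$. Secondly, for feedback linearizable, strongly minimum phase plants of relative degree one with $m\ge3$, we characterize when all potentials work with damping injection (Theorem~\ref{thm:iff}). Thirdly, for such plants with $m\ge4$ and a positive definite gain, we prove a converse on compact sets to the method of Lur'e and Postnikov \cite{LP} (Theorem~\ref{thm:star}). Finally, we show that the first two theorems fail for $m\le2$ (Theorem~\ref{thm:low}).

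The main proof turns a nonpassive plant into a periodic motion with zero net work, removes the self-intersections of its output, and fits a potential to the resulting curve. For $m=3$ the curve may be knotted, and the energy along it must first be made to oscillate often enough. Fitting a nonlinearity to a periodic signal is also the strategy of \cite{KhS}. We further use general position and isotopy extension \cite{Hi}, bridge presentations of knots \cite{Sch}, Moser's deformation argument \cite{Mo}, the required supply of Willems \cite{Wi}, and duality with closed measures \cite{Ma}.

Section~2 fixes the setting, and Section~3 proves the converse theorem. Section~4 applies the method to damping injection and to star-shaped potentials. Section~5 analyzes the case $m\le2$. Section~6 gives two examples, and Section~7 concludes.

\subsection*{Notation}
Smooth means $C^\infty$. We write $\|\cdot\|$ for the Euclidean norm, $D$ for the Jacobian, $L_f$ for the Lie derivative and $\partial U$ for the Clarke gradient. A $T$-periodic function is regarded as a function on the circle $\T=\R/T\mathbb{Z}$.

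\section{Preliminaries}
\subsection{Plants and passivity}
Consider the plant
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad \sigma=h(x),\qquad x\in\R^n,\quad u,\sigma\in\R^m,
\end{equation}
where $f,g,h$ are smooth, $f(0)=0$ and $h(0)=0$. A \emph{motion} is a solution $(x,u)$ with $u$ measurable and locally bounded. Its \emph{work} is the time integral of the power
\[
P(x,u)=u^\top Dh(x)\bigl(f(x)+g(x)u\bigr)=u^\top\dot\sigma .
\]
The plant is \emph{passive} if every motion that starts at $x=0$ has nonnegative work.

\begin{assumption}\label{a1}
There is $r\ge1$ such that $L_gL_f^jh\equiv0$ for $j<r-1$ and $b(x)=L_gL_f^{r-1}h(x)$ is nonsingular for all $x$. The linearization of \eqref{plant} at the origin is stabilizable.
\end{assumption}

A sliding variable has $r=1$, and then $\dot\sigma=a(x)+b(x)u$ with $a=L_fh$. The actuated positions of a mechanical system have $r=2$.

\subsection{Potentials}
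A \emph{potential} is a positive definite, radially unbounded, locally Lipschitz and Clarke regular function $U:\R^m\to\R$ such that $0\notin\partial U(\sigma)$ for $\sigma\ne0$. Along an absolutely continuous curve, for almost every $t$, we have $\dot U=\xi^\top\dot\sigma$ for all $\xi\in\partial U(\sigma)$ \cite{BC}. We say that $U$ \emph{works} if every maximal solution of \eqref{plant} with
\begin{equation}\label{fb}
u\in-\partial U(\sigma)
\end{equation}
exists for all $t\ge0$ and tends to $x=0$.

Fix a convex, positive definite \emph{reference potential} $U_0$ that is smooth on some nonempty open cone. Examples are $\|\sigma\|_1$ and $\|\sigma\|^\rho$ with $\rho\ge1$. Let $\D$ be the group of diffeomorphisms of $\R^m$ that equal the identity outside a compact subset of $\R^m\setminus\{0\}$. Each $U_0\circ\Phi$ with $\Phi\in\D$ is a potential. For $m\ge2$, the group $\D$ acts transitively on $\R^m\setminus\{0\}$.

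\subsection{Passivity-based sliding mode control}
In \cite[Theorem 1]{SFM}, the sliding variable is a function $\sigma=\phi(q,\eta)$ of configuration and momentum. A preliminary feedback gives $\dot\sigma=\Lambda u$ with $\Lambda\succ0$, so that $P\ge0$, and the loop is closed by \eqref{fb}. Replacing $\phi$ by $\Phi\circ\phi$ preserves the sliding surface and turns $\Lambda$ into $D\Phi\,\Lambda\,D\Phi^\top$. The control law then changes exactly as if $U$ were replaced by $U\circ\Phi$. Thus the family $\{U_0\circ\Phi:\Phi\in\D\}$ describes one controller written in different coordinates, and the hypotheses of that theorem on $\phi$ hold for all of them once they hold for one.

\section{Necessity of passivity}
\subsection{Potentials with a prescribed gradient on a curve}
We say that a function $z$ on $\T$ \emph{alternates $N$ times} if, for some constant $c$, the values of $z-c$ at $N$ cyclically ordered times are alternately positive and negative.

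\begin{lemma}\label{lem:fit}
Let $m\ge3$, let $\gamma:\T\to\R^m\setminus\{0\}$ be a smooth embedding, and let $p:\T\to\R^m\setminus\{0\}$ be smooth. Suppose that $z(t)=\int_0^tp^\top\dot\gamma$ is periodic and not constant. If $m=3$, suppose also that $z$ alternates $N(\gamma)$ times, where $N(\gamma)$ is a number that depends only on the isotopy class of $\gamma$ in $\R^3\setminus\{0\}$. Then there is $\Phi\in\D$ such that $U_0\circ\Phi$ is smooth near $\gamma$ and $\nabla(U_0\circ\Phi)(\gamma(t))=p(t)$.
\end{lemma}

\begin{proof}
Firstly, we match the values of the potential. Add a constant to $z$ so that $z>0$. Choose an open cap $C$ of the unit sphere over which $U_0$ is smooth. By convexity, the radial derivative of $U_0$ is positive. Hence $U_0(R\vartheta)=s$ defines a smooth function $R(s,\vartheta)>0$ for $s>0$ and $\vartheta\in C$, and $R$ increases with $s$. For a closed curve $\theta$ in $C$, put
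\[
\gamma_1(t)=R(z(t),\theta(t))\,\theta(t),\qquad\text{so that}\qquad U_0(\gamma_1)=z .
\]
We choose $\theta$ so that $\gamma_1$ is an embedding isotopic to $\gamma$ in $\R^m\setminus\{0\}$. If $m\ge4$, any embedded $\theta$ will do, because all embedded circles in a simply connected manifold of dimension at least four are isotopic.

Let $m=3$. The curve $\gamma$ misses some ray, so it is isotopic to a knot $\gamma_0$ in the cone over $C$. By general position, we may assume that the radial projection $\theta_0$ of $\gamma_0$ is an immersion whose only multiple points are $d$ transverse double points. Take $d$ minimal and set $N(\gamma)=4d$. Each double point has an outer and an inner parameter value. Group the $4d$ alternation times of $z-c$ into $2d$ consecutive pairs. Selecting one time from each pair, we find an orientation preserving diffeomorphism $\kappa$ of $\T$ such that $z(t)>c$ when $\kappa(t)$ is outer and $z(t)<c$ when $\kappa(t)$ is inner. Put $\theta=\theta_0\circ\kappa$. The curves $\gamma_1$ and $\gamma_0\circ\kappa$ have the same projection and the same radial order at each crossing. Linear interpolation of their radii is therefore an isotopy. Since $\kappa$ is isotopic to the identity, $\gamma_1$ is isotopic to $\gamma$.

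In both cases, isotopy extension \cite[Chapter 8]{Hi} gives $\Psi\in\D$ with $\Psi\circ\gamma=\gamma_1$. The function $U_1=U_0\circ\Psi$ is smooth near $\gamma$ and satisfies $U_1(\gamma)=z$.

Next, we match the gradients. The fields $p_0=p$ and $p_1=\nabla U_1(\gamma)$ have no zeros and have the same tangential component. This component vanishes only on the proper closed subset $Z=\{\dot z=0\}$ of $\T$. Both normal components are nonzero on a finite union of disjoint arcs whose interior contains $Z$. A normal space with its origin removed is connected, since $m\ge3$. Over these arcs the two normal components are thus homotopic through nonzero fields. Join this homotopy to the linear one by a cutoff that equals one on $Z$. We obtain a smooth family $p_s$, $0\le s\le1$, of nonzero fields with $p_s^\top\dot\gamma=\dot z$.

The matrix $Q_s=-p_s(\partial_sp_s)^\top/\|p_s\|^2$ annihilates $\dot\gamma$. For small $\nu$ normal to $\dot\gamma(t)$, define $X_s(\gamma(t)+\nu)=Q_s(t)\nu$, and cut this vector field off in a thin tube. Along $\gamma$ we have $X_s=0$ and $DX_s=Q_s$. Its flow $\Theta_s\in\D$ fixes $\gamma$, and there
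\[
\partial_s\bigl(p_s^\top D\Theta_s\bigr)=\bigl(\partial_sp_s^\top+p_s^\top Q_s\bigr)D\Theta_s=0 .
\]
Hence $p_1^\top D\Theta_1=p^\top$, and $\Phi=\Psi\circ\Theta_1$ has the required property.
\end{proof}

With $\gamma=\sigma$ and $p=-u$, this lemma turns a suitable periodic motion of zero work into a closed-loop solution. The next subsection produces such motions.

\subsection{Periodic motions with zero work}
A \emph{cycle} is a smooth periodic motion. It is \emph{balanced} if its work $W$ over a period $T$ is zero. Along a cycle, put $J(t)=D_x(f+gu)$ and consider the variational equation $\delta\dot x=J\delta x+g\,\delta u$ with smooth periodic $\delta u$. The cycle is \emph{regular} if the linear map
\[
\mathcal L(\delta x(0),\delta u)=\bigl(\delta x(T)-\delta x(0),\ \delta W\bigr)\in\R^{n+1}
\]
is onto. If $\dot\lambda=-J^\top\lambda-\mu\nabla_xP$ with a constant $\mu$, then integration by parts gives
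\begin{equation}\label{adj}
(\lambda(T),\mu)\cdot\mathcal L=(\lambda(0)-\lambda(T))^\top\delta x(0)+\int_0^T(g^\top\lambda+\mu\nabla_uP)^\top\delta u\,dt .
\end{equation}
So regularity fails exactly when some nonzero pair $(\lambda,\mu)$ with periodic $\lambda$ satisfies $g^\top\lambda+\mu\nabla_uP\equiv0$. In particular, regularity does not depend on the origin of time, nor on whether $\delta u$ is required to be periodic. It persists under small perturbations of the cycle.

\begin{lemma}\label{lem:gp}
Let $m\ge3$ and let Assumption~\ref{a1} hold. Every regular balanced cycle is a $C^\infty$ limit of regular balanced cycles for which $u$ has no zero and $\sigma$ embeds $\T$ in $\R^m\setminus\{0\}$. If $m\ge4$, then $\sigma/\|\sigma\|$ can be made an embedding as well.
\end{lemma}

\begin{proof}
We claim that, for $t_1\ne t_2$ in $\T$, each of the maps
\[
\delta u(t_1),\qquad(\delta\sigma(t_1),\delta\dot\sigma(t_1)),\qquad(\delta\sigma(t_1),\delta\sigma(t_2))
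\]
is onto when restricted to $\ker\mathcal L$. Place the origin of time so that $t_1,t_2\in(0,T)$. If one map is not onto, a nontrivial linear combination $\ell$ of its components vanishes on $\ker\mathcal L$, and so $\ell$ has the form \eqref{adj}. For $\delta x(0)=0$, it is then the integral of $\delta u$ against a smooth function. On the other hand, Assumption~\ref{a1} gives
\[
\delta\sigma(t)=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\,\tilde b(t,s)\,\delta u(s)\,ds
\]
with $\tilde b$ smooth and $\tilde b(s,s)=b(x(s))$. Regard the functionals as distributions on $(0,T)$, and let $c\ne0$. The distribution $c^\top\delta\sigma(t_i)$ is smooth except at $t_i$, where its derivative of order $r-1$ jumps. The distribution $c^\top\delta\dot\sigma(t_1)$ is singular of one order more, and $c^\top\delta u(t_1)$ is a Dirac mass. These singularities cannot cancel in $\ell$, which proves the claim.

By the implicit function theorem, any finitely many elements of $\ker\mathcal L$ are tangent to a smooth family of balanced cycles with a finite-dimensional parameter $\alpha$. By the claim and compactness, we can choose the family so that $\alpha\mapsto u(t)$ and $\alpha\mapsto(\sigma(t),\dot\sigma(t))$ are submersions for all $t$ and all small $\alpha$. The conditions $u=0$ and $\sigma=0$ have codimension $m$. The condition that $\dot\sigma$ is a multiple of $\sigma\ne0$ has codimension $m-1\geq2$. By Sard's theorem, for almost every small $\alpha$ none of them holds at any time. Fix such an $\alpha$.

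Now $\sigma$ and $\sigma/\|\sigma\|$ are immersions. For this cycle and all nearby ones, they are injective on intervals of some fixed length $\delta$. Repeat the argument with the third map, on the compact two-dimensional set of pairs $(t_1,t_2)$ at distance at least $\delta$. Equality of $\sigma(t_1)$ and $\sigma(t_2)$ has codimension $m>2$. Equality of their directions has codimension $m-1$, which exceeds two if $m\ge4$.
\end{proof}

\begin{lemma}\label{lem:zig}
Let $m=3$ and let Assumption~\ref{a1} hold. Consider a regular balanced cycle on which $P\not\equiv0$, $u$ has no zero, and $\sigma$ is embedded in $\R^3\setminus\{0\}$. For every $N$, there is a balanced cycle whose input has no zero, whose output is an embedding isotopic to $\sigma$ in $\R^3\setminus\{0\}$, and on which $\int_0^tP$ alternates $N$ times.
\end{lemma}

\begin{proof}
Let $I^\pm$ be the set of times $t$ at which $\pm P(x(t),u')>0$ for some $u'$. Both sets are open, and both are nonempty because $P$ has mean zero on the cycle. They cover $\T$, because $P(x(t),\cdot)$ is never identically zero. Indeed, for $r\ge2$ it equals $u'^\top\dot\sigma(t)$. For $r=1$ its quadratic part is $u'^\top bu'$, and a nonsingular $3\times3$ matrix is not skew-symmetric. Since $\T$ is connected, we may assume $0\in I^+\cap I^-$.

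Put $x_0=x(0)$, and choose $u^\pm$ with $\pm P(x_0,u^\pm)>0$. After a small change of $u^\pm$, the vectors $u(0),u^+,u^-$ are linearly independent. If $r=1$, we can arrange the same for the three corresponding values of $\dot\sigma$ at $x_0$. If $r\ge2$, these values all equal $\dot\sigma(0)\ne0$. Thus the triangle $\Delta$ with vertices $u(0),u^+,u^-$ avoids zero, and there is a vector $e$ such that $e^\top\dot\sigma>0$ at $x_0$ for all inputs in $\Delta$.

Choose a smooth $w$ with compact support in $(0,1)$ such that $u(0)+w\in\Delta$ and
\[
Y(s)=\int_0^sP(x_0,u(0)+w(s'))\,ds'
\]
changes sign $N$ times. For instance, let $u(0)+w$ dwell alternately at $u^+$ and $u^-$ for rapidly increasing durations, and mollify. Add $w(t/\epsilon)$ to the input in each period. Also add to the initial state and the input a combination, with coefficients $\alpha\in\R^{n+1}$, of $n+1$ variations whose images under $\mathcal L$ form a basis. As $\epsilon\to0$, the map $\alpha\mapsto(x(T)-x(0),W)$ converges uniformly near zero to a local diffeomorphism that fixes zero. By degree theory, it has a zero $\alpha_\epsilon\to0$.

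This gives a balanced cycle with $x_\epsilon\to x$ uniformly and with input $u(t)+w(t/\epsilon)+o(1)$, which has no zero. On it, $\epsilon^{-1}\int_0^{\epsilon s}P\to Y(s)$, so the alternations are present. Moreover, $\dot\sigma_\epsilon-\dot\sigma\to0$ uniformly outside $[0,\epsilon]$, while $e^\top\dot\sigma_\epsilon>0$ and $e^\top\dot\sigma>0$ on a fixed neighborhood of $t=0$. Therefore the curves $(1-s)\sigma+s\sigma_\epsilon$, $0\le s\le1$, are immersions and are injective on intervals of a fixed length. By uniform convergence, they are embeddings in $\R^3\setminus\{0\}$ for small $\epsilon$.
\end{proof}

\subsection{The converse theorem}
\begin{theorem}\label{thm:main}
Let $m\ge3$, let Assumption~\ref{a1} hold, and let $U_0$ be any reference potential. If $U_0\circ\Phi$ works for every $\Phi\in\D$, then the plant \eqref{plant} is passive.
\end{theorem}

\begin{proof}
Suppose that the plant is not passive. We construct a regular balanced cycle and then apply the lemmas.

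Choose $F$ so that $u=Fx$ makes the origin locally exponentially stable, and let $\mathcal B$ be its region of attraction. The total work $\Omega(x)$ of this feedback from $x\in\mathcal B$ is a $C^1$ function with $\Omega(0)=0$. For $v\in L^2[0,\tau]$, extended by zero, apply $u=Fx+v$ from $x(0)=0$. Call $v$ an \emph{excursion} if the solution exists up to time $\tau$ and $x(\tau)\in\mathcal B$. Let $W(v)$ be its work over $[0,\infty)$. The dynamics are affine in $u$ and $P$ is at most quadratic in $u$. Hence the excursions form an open subset of $L^2[0,\tau]$ on which $W$ is $C^1$.

Some motion from the origin reaches a state $x_1$ with work $W_1<0$. Since $b$ is nonsingular, we may extend it slightly so that $h(x_1)\ne0$. Given $c>0$, choose $\Phi\in\D$ such that $U=U_0\circ\Phi$ satisfies $U(h(x_1))=c$. Continue the motion with the feedback \eqref{fb} until time $\tau$, and with $u=Fx$ afterwards. Under \eqref{fb} we have $P=-\dot U$. Since $U$ works, for large $\tau$ we obtain an excursion $v_\tau$ with
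\begin{equation}\label{exc}
W(v_\tau)=W_1+c-U(\sigma(\tau))+\Omega(x(\tau))\ \longrightarrow\ W_1+c .
\end{equation}
Thus $W$ takes both signs. Furthermore, $DW\ne0$ at some excursion. Otherwise $W$ would be locally constant on open subsets of the separable spaces $L^2[0,j]$, $j\in\mathbb N$, and would take only countably many values. The continuous function \eqref{exc} of $\tau$ would then equal its limit for large $\tau$. This is impossible for all $c>0$.

By density, there are excursions $v^-,v^+,v^0$ and a direction $w$, all smooth with compact support in a common interval $(0,\tau)$, such that
\[
W(v^-)<0<W(v^+),\qquad DW(v^0)w\ne0 .
\]
The numbers $(k^-W(v^-)+k^+W(v^+))/k^0$ with positive integers $k^-,k^+,k^0$ are dense in $\R$. After moving $v^0$ slightly along $w$, we therefore have a finite list $v_1,\dots,v_K$ of copies of these excursions with $v_1=v^0$, containing $v^-$, such that $\sum_iW(v_i)=0$.

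Start at $x_0$, and apply $v_1+\alpha w,v_2,\dots,v_K$ in consecutive blocks of length $L>\tau$, always with $u=Fx+v$. Let $E_L(x_0,\alpha)$ consist of $x(KL)-x_0$ and the work over $[0,KL]$. On compact subsets of $\mathcal B$, the flow of $u=Fx$ and its derivative decay exponentially. So, as $L\to\infty$, the final state of each block tends to zero in $C^1$ as a function of its small initial state and of $\alpha$, and its work converges in $C^1$. It follows that
\[
E_L(x_0,\alpha)\longrightarrow\Bigl(-x_0,\ \widehat W(x_0,\alpha)+\sum_{i\ge2}W(v_i)\Bigr)
\]
in $C^1$ near zero, where $\widehat W(x_0,\alpha)$ is the total work of $v_1+\alpha w$ from $x_0$. The limit vanishes at $(0,0)$ and has a nonsingular Jacobian there. For large $L$, the map $E_L$ thus has a nearby zero with a nonsingular Jacobian. This zero is a balanced cycle, and it is regular because $DE_L$ factors through $\mathcal L$. On it $P\not\equiv0$, since a block with $v^-$ has negative work.

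Apply Lemma~\ref{lem:gp}, and, if $m=3$, apply Lemma~\ref{lem:zig} with $N=N(\sigma)+2$. Then Lemma~\ref{lem:fit} with $\gamma=\sigma$ and $p=-u$ gives $\Phi\in\D$ such that $u=-\nabla(U_0\circ\Phi)(\sigma)$ along the resulting cycle. This is a nonconstant periodic closed-loop solution, which contradicts the hypothesis.
\end{proof}

The hypothesis concerns only the convergence of free motions. It involves no gain bound and no uniformity in $\Phi$. The conclusion covers all inputs from rest, however large.

\begin{remark}
For $r=2$, with $\sigma$ a position and $u$ a force, the feedback \eqref{fb} is a nonlinear spring. A controlled robot satisfying Assumption~\ref{a1} with $m\ge3$ must therefore be passive if it comes to rest at the origin against every spring with a single equilibrium at $\sigma=0$. The environment needs no mass and no internal state.
\end{remark}

\begin{remark}
We do not claim that the periodic orbit in the proof is attracting, or that $\Phi$ is close to the identity. Section~6 shows that convex potentials alone do not force passivity.
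\end{remark}

\section{Application to sliding mode design}
In this section $r=1$, and we use two further assumptions.

\begin{assumption}\label{a2}
The plant has the form $\dot x=Ax+Bw$ with $w=w_0(x)+G(x)u$. Here $(A,B)$ is controllable, $w_0$ and $G$ are smooth, $w_0(0)=0$, and $G(x)$ is nonsingular.
\end{assumption}

\begin{assumption}\label{a3}
The plant is strongly minimum phase in the following sense. There are $\beta\in\mathcal{KL}$ and $\beta_1\in\mathcal K$ such that every motion satisfies $\|x(t)\|\le\beta(\|x(0)\|,t)+\beta_1(\sup_{[0,t]}\|\sigma\|)$. Every motion on $\R$ with bounded $x$ and constant $\sigma$ is an equilibrium.
\end{assumption}

Both hold for a fully actuated mechanical system at equilibrium at the origin, with $x=(q,\dot q)$ and $\sigma=\dot q+\lambda q$, $\lambda>0$.

\subsection{A necessary and sufficient condition}
Damping injection replaces \eqref{fb} by
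\begin{equation}\label{damp}
u+k\dot\sigma\in-\partial U(\sigma).
\end{equation}
This loop is \emph{well posed} if $I+kb(x)$ is nonsingular for all $x$. With the new input $v=u+k\dot\sigma$, we then obtain a plant that satisfies Assumption~\ref{a1}, with $\dot\sigma=a_k(x)+b_k(x)v$, $a_k(0)=0$ and $b_k=(b^{-1}+kI)^{-1}$.

\begin{theorem}\label{thm:iff}
Let $m\ge3$ and $r=1$, and let Assumptions~\ref{a1}--\ref{a3} hold. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $k>0$, the loop \eqref{damp} is well posed and $U_0\circ\Phi$ works in it for every $\Phi\in\D$.
\item[(ii)] The plant is passive, and every equilibrium $(\bar x,\bar u)$ with $h(\bar x)\ne0$ has $\bar u=0$.
\item[(iii)] For every $k>0$ and every potential $U$, the loop \eqref{damp} is well posed and its origin is globally asymptotically stable.
\end{enumerate}
In this case there is one function $S\ge0$ such that $S+U\circ h$ is nonincreasing in all these loops. If, in addition, $\partial U(\sigma)$ is bounded away from zero for small $\sigma\ne0$, then $\sigma$ reaches zero in finite time and stays there.
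\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i). By Theorem~\ref{thm:main}, every motion from the origin satisfies $\int(u+k\dot\sigma)^\top\dot\sigma\ge0$. Letting $k\to0$ gives passivity. Suppose that an equilibrium has $\bar\sigma=h(\bar x)\ne0$ and $\bar u\ne0$. An element of $\D$ can move $\bar\sigma$ into the smooth cone of $U_0$ with any prescribed Jacobian of positive determinant. So we can achieve $\nabla(U_0\circ\Phi)(\bar\sigma)=-\bar u$. Then $\bar x\ne0$ is a closed-loop equilibrium, contrary to (i).

Assume (ii). Let $S(x)$ be the infimum of the work of motions from $0$ to $x$. By passivity and Assumption~\ref{a2}, we have $0\le S<\infty$, and $S(x)=O(\|x\|^2)$ near zero. Concatenation shows that the increase of $S$ along a motion is at most its work.

If $e^\top b(x)e<0$, the input $Ne$ applied at $x$ for time $N^{-3/2}$ has work tending to $-\infty$ as $N\to\infty$. This contradicts $S\ge0$ and $S(x)<\infty$. Hence $b+b^\top\succeq0$. The loop is therefore well posed, and $b_k+b_k^\top\succ0$. With $H=S+U\circ h$, every closed-loop solution satisfies
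\begin{equation}\label{lyap}
H(x(t))+k\int_0^t\|\dot\sigma\|^2\le H(x(0)).
\end{equation}
Together with Assumption~\ref{a3}, this gives boundedness, global existence and Lyapunov stability.

Since $\dot\sigma\in L^2$, every limit point of a solution lies on a bounded closed-loop solution on $\R$ with constant $\sigma=\bar\sigma$. By Assumption~\ref{a3}, this is an equilibrium, and $\bar u\in-\partial U(\bar\sigma)$. If $\bar\sigma\ne0$ then $\bar u\ne0$, contrary to (ii). So $\bar\sigma=0$, and Assumption~\ref{a3} gives $\bar x=0$. This proves (iii).

Finally, write $v=-\xi$ with $\xi\in\partial U(\sigma)$. Near the origin, $\dot U\le-c\|\xi\|^2+\|\xi\|\,\|a_k(x)\|$ for some $c>0$, and $a_k(x(t))\to0$. Under the last hypothesis, for large times $\dot U$ is below a negative constant whenever $\sigma\ne0$.
\end{proof}

Thus, for these plants, if one sliding mode controller works in all coordinates and with all dampings, then every smoothing of its potential works too. All these loops share a Lyapunov function of the additive form used in \cite{SFM}, although $S$ need not be smooth.

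\subsection{Star-shaped potentials}
Absolute stability theory considers feedbacks that take values in the sector
\[
\mathcal S=\{(x,u):u^\top h(x)<0\}.
\]
Let $U_0=\|\sigma\|^\rho$ with $\rho\ge1$. Call a potential \emph{star-shaped} if it equals $U_0$ near zero, and is smooth with $\sigma^\top\nabla U(\sigma)>0$ for $\sigma\ne0$. This class does not force passivity, but it still forces the additive form.

\begin{theorem}\label{thm:star}
Let $m\ge4$, $r=1$ and $b+b^\top\succ0$, and let Assumptions~\ref{a1}--\ref{a3} hold. Suppose that every star-shaped potential works in \eqref{fb}. Then, for every compact $K\subset\mathcal S$ and every $k>0$, there is a smooth function $S$ with
\begin{equation}\label{LP}
DS(x)\bigl(f(x)+g(x)u\bigr)<P(x,u)+k\|a(x)+b(x)u\|^2\qquad\text{on }K .
\end{equation}
Consequently, in the loop \eqref{damp} with any potential $U$, we have $\frac{d}{dt}(S+U)<0$ at almost every time at which $(x,u)\in K$.
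\end{theorem}

\begin{proof}
Firstly, we fit a star-shaped potential to a curve. Let $\gamma$ be a closed curve whose direction $\gamma/\|\gamma\|$ is an embedding, and let $p$ satisfy $p^\top\gamma>0$ and $\oint p^\top\dot\gamma=0$. In a tube around $\gamma$, define
\[
V(\gamma(t)+\nu)=C+\int_0^tp^\top\dot\gamma+p(t)^\top\nu,\qquad \nu\perp\dot\gamma(t).
\]
Then $\nabla V=p$ on $\gamma$. Write $\sigma=s\vartheta$ with $\|\vartheta\|=1$. Extend $\|\gamma\|$ to a smooth function $s_0(\vartheta)$ on a neighborhood $\mathcal N$ of $\gamma/\|\gamma\|$ in the sphere. For small $\mathcal N$ and $\delta$, we have $\partial_sV>0$ when $|s-s_0|\le\delta$. Let $\chi$ be a cutoff in $s-s_0$, supported in $(-\delta,\delta)$ and equal to one near zero. Let $\omega(s)\ge0$ be a smooth bump of unit mass supported in $(0,\inf s_0-\delta)$. Define $U_1$ over $\mathcal N$ by
\[
U_1|_{s=0}=0,\qquad\partial_sU_1=\chi\,\partial_sV+(1-\chi)\,\partial_sU_0+c(\vartheta)\,\omega(s),
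\]
where $c(\vartheta)$ is determined by $U_1=V$ at $s=s_0$. For large $C$, we have $c>0$. Take a cutoff $\psi(\vartheta)$ supported in $\mathcal N$ and equal to one near $\gamma/\|\gamma\|$. Then $U=\psi U_1+(1-\psi)U_0$ is star-shaped and equals $V$ near $\gamma$. The same construction applies if $\gamma$ is a single point. In particular, $\mathcal S$ contains no equilibrium of the plant.

Secondly, we show that no cycle in $\mathcal S$ has work $W<0$. Suppose there is one. Choose $e$ with $e^\top h(x(0))<0$ and a nonzero smooth bump $\varphi\ge0$ in $(0,1)$, and put $\varphi_N(t)=N\varphi(N^2t)$. Then $\int\varphi_N=O(1/N)$ and $\int\varphi_N^2=\int\varphi^2$. Let $\Delta w$ be $\varphi_NG(x(0))e$ plus a smooth correction of size $O(1/N)$ with support in $(0,T)$. By controllability, the correction can be chosen so that the response $\Delta x$ of $(A,B)$ from zero vanishes at time $T$. Then $\Delta x=O(1/N)$. For $s\ge0$ in a bounded interval, $x+s\Delta x$ is a cycle with input
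\[
u+s\varphi_N\bigl(e+O(1/N)\bigr)+O(1/N),
\]
so it lies in $\mathcal S$ for large $N$. Its work converges in $C^1$, as a function of $s$, to $W+s^2e^\top b(x(0))e\int\varphi^2$. For large $N$ the work therefore has a simple zero. This balanced cycle is regular: its variational equation is controllable by Assumption~\ref{a2}, and variation of $s$ changes the work while keeping the curve closed. Lemma~\ref{lem:gp} and the first step make a nearby cycle a closed-loop solution for a star-shaped potential. This is a contradiction.

Thirdly, suppose that \eqref{LP} has no solution. We may enlarge $K$ so that its sections in $u$ are convex. The differences of the two sides of \eqref{LP} form an affine subspace of $C(K)$ that misses the open cone of positive functions. By the Hahn--Banach theorem, there is a probability measure $\mu$ on $K$ such that
\[
\int DS\,(f+gu)\,d\mu=0\quad\text{for all smooth }S,\qquad\int\bigl(P+k\|a+bu\|^2\bigr)d\mu\le0 .
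\]
Let $\nu$ be its marginal in $x$, and let $\bar u(x)$ be the conditional mean of $u$. Then $\nu$ is a stationary solution of the continuity equation for the bounded Borel field $f+g\bar u$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, for every $T$ there is a probability measure on the integral curves of this field over $[0,T]$ whose marginal at each time is $\nu$. Almost all of these curves are motions in $K$.

If $\int P\,d\mu\ge0$, then $a+bu=0$ holds $\mu$-almost everywhere. So $K$ contains arbitrarily long motions with constant $\sigma$. They are orbits of the smooth field $f-gb^{-1}a$, and by compactness $K$ contains such a motion on all of $\R$. By Assumption~\ref{a3} it is an equilibrium, contrary to the first step.

Hence $\int P\,d\mu=-\epsilon<0$. Since $P$ is convex in $u$, we have $\int P(x,\bar u)\,d\nu\le-\epsilon$. For every integer $T$, some motion in $K$ of duration $T$ thus has work at most $-\epsilon T$. Partition the projection of $K$ to $\R^n$ into $M$ cells of diameter at most $\delta$. From time zero, pass to the last integer time at which $x$ is in the same cell, take one unit step, and repeat. This splits $[0,T]$ into at most $M$ unit steps and at most $M$ segments with both ends in one cell. For large $T$, one such segment has work at most $-1$.

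Change $w$ by $O(\delta)$ on the last unit interval of this segment so that it closes. The state, the input and the work change by $O(\delta)$, with constants independent of $T$. For small $\delta$, we obtain a periodic motion of negative work in a compact subset of $\mathcal S$. Now mollify $x$ and $w$ in time, which preserves $\dot x=Ax+Bw$. The new input differs by a uniformly small amount from the mollification of $u$. So we obtain a cycle in $\mathcal S$ with negative work, contrary to the second step.

This proves \eqref{LP}. The last statement follows because $\dot U=-P-k\|\dot\sigma\|^2$ under \eqref{damp}.
\end{proof}

\section{Analysis of one and two inputs}
In the plane, a transverse crossing cannot be removed by a small perturbation. We use this to build a plant that delivers energy only after a maneuver that no potential can produce.

\begin{theorem}\label{thm:low}
For $m=1$ and for $m=2$, there is a plant with $r=1$ and $b=I$ that satisfies Assumptions~\ref{a1}--\ref{a3} and is not passive, although the origin of \eqref{damp} is globally asymptotically stable for every potential and every $k\ge0$.
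\end{theorem}

\begin{proof}
Consider, with $x=(\sigma,\zeta_1,\dots,\zeta_N)$ and $\zeta_j\in\R^m$,
\[
\dot\sigma=u+a(x),\qquad\dot\zeta_j=-j\zeta_j+\dot\sigma\quad(1\le j\le N).
\]
Assumptions~\ref{a1}--\ref{a3} hold for every smooth $a$ with $a(0)=0$. Let $\sigma^*(t)=2+\sin t$ if $m=1$, and $\sigma^*(t)=(2+\sin t,\sin2t)$ if $m=2$. Let $x^*(t)$ be the corresponding periodic state. The first component of $\zeta_1^*$ is $\zeta_{1,1}^*=(\cos t+\sin t)/2$. Define
\[
a(x)=\kappa\,\chi(x)\,\psi(\sigma_1)\,\zeta_{1,1}\,e_1 ,
\]
where $e_1$ is the first unit vector and $\chi,\psi$ are smooth with values in $[0,1]$. We require $\psi(1)=1$ and $\psi=0$ on $[3/2,\infty)$. The function $\chi$ equals one on the orbit $x^*$ and vanishes at distance $\epsilon<1/4$ or more from it. Then $\|a\|\le\kappa$, and $a=0$ near the origin. The work over one period of $x^*$ is
\[
\int_0^{2\pi}\|\dot\sigma^*\|^2dt-\frac\kappa2\int_0^{2\pi}\psi(2+\sin t)\cos^2t\,dt .
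\]
Fix $\kappa$, independently of $N$ and $\epsilon$, so that this is negative. The orbit is reachable from the origin, so the plant is not passive.

Every closed-loop solution satisfies
\begin{equation}\label{lowU}
\dot U=-(1+k)\|\dot\sigma\|^2+a^\top\dot\sigma\le-\tfrac12\|\dot\sigma\|^2+\tfrac12\|a\|^2,
\end{equation}
and hence exists for all $t\ge0$. Choose $\delta\in(0,1/4)$ so that every continuous curve within $\delta$ of $\sigma^*$ on $[-1/4,\pi+1/4]$ contains a nonconstant closed loop. This is possible by the intermediate value theorem if $m=1$. If $m=2$, it is possible because $\sigma^*$ crosses itself transversally at the times $0$ and $\pi$. On such a curve $\sigma_1>3/2$, so $a=0$, and \eqref{lowU} would make $U$ decrease strictly around the loop. Therefore no closed-loop output stays within $\delta$ of a time shift of $\sigma^*$ for a duration $4\pi$.

We now choose $N$ and $\epsilon$. Let $\mathcal H=L^2([0,\infty),e^{-s}ds;\R^m)$, and put
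\[
\ell_j(y)=\int_0^\infty e^{-js}y(s)\,ds,\qquad y^*_\tau(s)=\dot\sigma^*(\tau-s).
\]
The maps $\ell_j$, $j\ge1$, are continuous on $\mathcal H$, and they separate points by the Weierstrass theorem. There are $N$ and $\epsilon<\delta/2$ such that, for all $y$ and $\tau$,
\begin{equation}\label{mom}
\|y\|_{\mathcal H}^2\le2\kappa^2,\quad\max_{j\le N}\|\ell_j(y-y^*_\tau)\|\le2\epsilon
\quad\Longrightarrow\quad\max_{s\le4\pi}\Bigl\|\int_0^s(y-y^*_\tau)\Bigr\|<\frac\delta2 .
\end{equation}
Indeed, counterexamples with $N\to\infty$ and $\epsilon\to0$ would have a subsequence on which $y-y^*_\tau$ tends weakly to zero. Its primitives would then tend to zero uniformly on $[0,4\pi]$.

For a closed-loop solution, put $y_t(s)=\dot\sigma(t-s)$ for $s\le t$ and $y_t(s)=0$ for $s>t$. Then $\zeta_j(t)=e^{-jt}\zeta_j(0)+\ell_j(y_t)$ and $\zeta_j^*(\tau)=\ell_j(y_\tau^*)$. Choose $t_0\ge4\pi$ after which the initial terms are smaller than $\epsilon$. Suppose that $t\ge t_0$, $\chi(x(t))\ne0$ and $\|y_t\|^2_{\mathcal H}\le2\kappa^2$. By \eqref{mom}, there is $\tau$ such that $\|\sigma(t-s)-\sigma^*(\tau-s)\|<\delta$ for $0\le s\le4\pi$, which we have excluded. Hence, for $t\ge t_0$,
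\begin{equation}\label{gate}
a(x(t))\ne0\quad\Longrightarrow\quad\|y_t\|_{\mathcal H}^2>2\kappa^2\ge2\|a(x(t))\|^2 .
\end{equation}
Since $\int_0^T\|y_t\|^2_{\mathcal H}\,dt\le\int_0^T\|\dot\sigma\|^2$, integration of \eqref{lowU} gives
\[
U(\sigma(T))+\tfrac14\int_0^T\|\dot\sigma\|^2\le U(\sigma(0))+\tfrac12\kappa^2t_0 .
\]
So $\sigma$ is bounded, $\dot\sigma\in L^2$, and $\|y_t\|_{\mathcal H}\to0$. By \eqref{gate}, eventually $a=0$ and $(1+k)\dot\sigma\in-\partial U(\sigma)$. Every limit point of $\sigma$ is then a critical point of $U$. Thus $\sigma\to0$ and $x\to0$. Lyapunov stability follows from \eqref{lowU} and Assumption~\ref{a3}, since $a=0$ near the origin.
\end{proof}

The condition $m\ge3$ in Theorems~\ref{thm:main} and \ref{thm:iff} is therefore sharp.

\section{Examples}
\subsection{A manipulator with unknown inertia}
Passivity can be obtained without canceling any dynamics. Consider
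\[
M(q)\ddot q+C(q,\dot q)\dot q+D_0\dot q=\tau,
\]
where $M\succeq\mu I$ with $\mu>0$, $\dot M-2C$ is skew-symmetric, $D_0\succeq0$, and $\|(C+D_0)\dot q\|^2\le c_1\|\dot q\|^2+c_2\|\dot q\|^4$. Set
\[
\sigma=\dot q+\lambda q,\qquad\tau=u-(k_1+k_2\|\dot q\|^2)\dot q,\qquad
S=\tfrac\lambda2\dot q^\top M\dot q+\tfrac{k_1}2\|\dot q\|^2+\tfrac{k_2}4\|\dot q\|^4 ,
\]
with $\lambda>0$. A direct calculation gives
\[
u^\top\dot\sigma-\dot S=\ddot q^\top M\ddot q+\ddot q^\top(C+D_0)\dot q+\lambda\bigl(\dot q^\top D_0\dot q+k_1\|\dot q\|^2+k_2\|\dot q\|^4\bigr).
\]
If $2\mu\lambda k_i>c_i$ for $i=1,2$, Young's inequality bounds this from below by $k\|\dot\sigma\|^2$ for some $k>0$. So \eqref{lyap} holds for the undamped feedback \eqref{fb}, and all equilibria have $u=0$. As in the proof of Theorem~\ref{thm:iff}, every potential gives global asymptotic stability, and $U=\|\sigma\|_1$ gives a sliding mode in finite time.

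\subsection{An oscillation caused by a change of coordinates}
Consider the linear plant
\[
\dot\sigma=u-9\dot y,\qquad\ddot y+2\dot y+y=\sigma,\qquad\sigma,y\in\R^3 .
\]
The function $V=\frac12\|\sigma\|^2+\frac92(\|y\|^2+\|\dot y\|^2)$ satisfies $\dot V=\sigma^\top u-18\|\dot y\|^2$. By the invariance principle, every convex or star-shaped potential works, including $\sqrt2\,\|\sigma\|$.

The transfer function from $\sigma_i$ to $u_i$ is $Z(s)=s+9s/(s+1)^2$. The real part of $Z(s)/s$ at $s=\mathrm i\sqrt3$ is $-1/8$, so the plant is not passive. By Theorem~\ref{thm:main}, some choice of coordinates must fail. Here an explicit analytic one, without compact support, is available:
\[
\Phi(\sigma)=(w\sigma_1,\ w\sigma_2,\ \sigma_3-R),\qquad w=2e^{\sigma_3-2},\qquad R=w^2(\sigma_1^2+\sigma_2^2).
\]
This is a diffeomorphism of $\R^3$ that fixes zero. Since $Z(\mathrm i\sqrt2)=4$ and $Z(0)=0$, the plant has the cycle
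\[
\sigma(t)=\bigl(\tfrac12\cos\sqrt2t,\ \tfrac12\sin\sqrt2t,\ 2\bigr),\qquad u=(4\sigma_1,4\sigma_2,0).
\]
On this circle, $w=2$, $R=1$ and $\|\Phi\|^2=R+(\sigma_3-R)^2=2$. Differentiation gives $\nabla(\sqrt2\,\|\Phi\|)=(-4\sigma_1,-4\sigma_2,0)=-u$. The unit vector controller, rewritten in the coordinates $\Phi$, thus sustains an oscillation that never reaches the sliding surface.

\section{Conclusion}
For plants with three or more inputs, a uniform relative degree and a stabilizable linearization, a potential feedback works in all coordinates only if the plant is passive. In this sense the structure used in passivity-based sliding mode control is forced by the freedom that the method offers. With one or two inputs it is not. Under the additional assumptions of Section~4, we obtained an exact design condition and, for four or more inputs, a converse Lur'e--Postnikov theorem on compact sets. We leave open whether that last theorem holds for three inputs, and whether the periodic orbit in Theorem~\ref{thm:main} can always be made attracting.

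\end{document}
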